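# Optimizing Pseudo-Linear Performance Measures with the Fewest Cost-Sensitive Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The $F$-measure and the Jaccard index can be maximized by solving a sequence of cost-sensitive classification problems. The reduction of Puthiya Parambath, Usunier and Grandvalet needs $O(1/\varepsilon)$ such problems to reach accuracy $\varepsilon$, and bisection needs $O(\log(1/\varepsilon))$. We determine how many are necessary. We give an algorithm whose regret after $k$ calls to an exact solver is $O(\rho_k)$, where $\rho_k=(c\lambda/(k+1))^{k+1}$, $c=0.7569\ldots$, and $\lambda$ is logarithmic in the class imbalance. The guarantee holds for every distribution and every set of classifiers. An inexact solver adds only a term proportional to its error. We then show that the constant $c$ cannot be lowered: for large $k$, our algorithm with $k+1$ calls has smaller worst-case regret than every deterministic procedure with $k$ calls. In particular, it improves on the Newton–Dinkelbach method by a factor exponential in $k$. The optimal number of calls, with or without randomization, is of order $\log(1/\varepsilon)/\log(2+\log(1/\varepsilon)/\lambda)$.

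## 1. Introduction

When one class is rare, classifiers are usually compared by their $F$-measure rather than their error rate. The $F$-measure is not an average of losses over examples, so standard learners do not optimize it. Its level sets, however, are hyperplanes in the space of false negative and false positive probabilities. Measures with this property are called pseudo-linear.

Puthiya Parambath et al. (2014, 2015) used this property to reduce $F$-measure maximization to cost-sensitive classification. Their main guarantee (2015, Proposition 5) is

$$F^\star-F(h)\le \Phi\,(2\varepsilon_0M+\varepsilon_1). \tag{1}$$

Here $\varepsilon_0$ is the error in the cost vector, $\varepsilon_1$ is the error of the cost-sensitive solver, and $M$ bounds the norm of the error profiles. For $F_\beta$, the factor $\Phi$ equals $1/(\beta^2P)$, where $P$ is the proportion of positive examples. A grid of $k$ costs gives $\varepsilon_0=O(1/k)$.

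Each cost requires training a classifier, so we ask for the best guarantee that $k$ calls can give. Let $\omega=0.278464\ldots$ be the solution of $\ln\omega=-1-\omega$, so that $e\omega=0.756945\ldots$, and put

$$\rho_k=\left(\frac{e\omega\lambda}{k+1}\right)^{k+1}. \tag{2}$$

For the binary $F_1$-measure, $\lambda=\ln(1/P)$. We replace the first term of (1) by $O(\rho_k)$, and we prove a lower bound of order $\rho_k/\sqrt{k}$ for deterministic procedures. Table 1 compares these results with earlier ones.

| Method | Worst-case regret after $k$ calls |
|---|---|
| Grid (Puthiya Parambath et al., 2015) | $O(1/k)$ |
| Bisection (Narasimhan et al., 2015b) | $O(2^{-k})$ |
| Newton–Dinkelbach (Section 4) | $\Theta\big((\lambda/(k+1))^{k+1}\big)$ |
| Algorithm 1 | $O(\rho_k)$ |
| Any deterministic procedure | $\Omega(\rho_k/\sqrt k)$ |
| Any randomized procedure, in expectation | $\Omega(2^{-k}\rho_k/\sqrt k)$ |

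*Table 1: Binary $F_\beta$ with an exact solver, for fixed $P$ and $\beta$.*

Section 2 fixes notation and reviews earlier work. Section 3 gives the algorithm, its guarantees and the lower bounds. Section 4 compares it with the Newton–Dinkelbach method, and Section 5 concludes. The proofs are in Appendix A.

## 2. Background and Related Work

### 2.1 Notation and Basic Definitions

Let $\mu$ be a probability measure on $\mathcal X\times\mathcal Y$, either a population distribution or an empirical one. Let $\mathcal H$ be any set of classifiers. For a label $j\in\{1,\dots,L\}$, we write $P_j$ for its probability, and $\mathrm{FN}_j(h)$ and $\mathrm{FP}_j(h)$ for the false negative and false positive probabilities of $h$. These $2L$ error probabilities form the *error profile* $\mathbf E(h)$.

For a performance measure $F$, we abbreviate $F(\mathbf E(h))$ to $F(h)$ and set $F^\star=\sup_{h\in\mathcal H}F(h)$. The *regret* of $h$ is $F^\star-F(h)$. We assume that $F(h)$ can be evaluated for each classifier that the solver returns.

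In binary classification, $P\in(0,1)$, $\mathrm{FN}$ and $\mathrm{FP}$ refer to the positive class. We put $Q=1-P$ and $\mathrm{TP}=P-\mathrm{FN}$. For $\beta>0$,

$$F_\beta=\frac{(1+\beta^2)\,\mathrm{TP}}{\beta^2P+\mathrm{TP}+\mathrm{FP}}=\frac{(1+\beta^2)\,G}{1+G},\qquad\text{where}\quad G=\frac{\mathrm{TP}}{\beta^2P+\mathrm{FP}}\in[0,\beta^{-2}]. \tag{3}$$

For $\beta=1$, $G$ is the Jaccard index.

### 2.2 Related Work

Several adaptive searches have replaced the grid behind (1). Narasimhan et al. (2015b, 2022) use bisection for linear-fractional measures. Mao et al. (2025) combine a binary search with consistent surrogate losses, and Mohri and Zhong (2026) develop such losses for multilabel problems. Narasimhan et al. (2015a) prove linear convergence of an alternating maximization and also analyze noisy updates. Bascol et al. (2019) sharpen (1) and use their bound to choose the next cost.

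The alternating method is the Newton iteration of Dinkelbach (1967), which converges superlinearly (Schaible, 1976). An inequality of Radzik (1992, 1998) gives the upper bound in the third row of Table 1. This is the strongest earlier worst-case guarantee that we know. For a linear-fractional measure and an exact solver, it already implies that $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ calls suffice. Our contributions are the optimal base $e\omega$, its validity for inexact solvers and for a wider class of measures, and the lower bounds.

Two ingredients of our algorithm come from this literature. Trading progress against the change in the denominator is Radzik's idea. Stepping beyond the Newton point is the look-ahead of Dadush et al. (2023), who double the step, whereas we extend it by a fraction of order $1/k$. Chen et al. (2025) obtain higher orders of convergence under differentiability assumptions, which can fail for a general $\mathcal H$.

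Minimax search for the zero of a convex function goes back to Gross and Johnson (1959). Gal and Miranker (1977) treat functions with bounded slopes. Both use function values only. Daskalakis et al. (2010) find a $\log/\log\log$ competitive ratio for the Chord algorithm, which approximates a whole Pareto front with weighted-sum calls. We know of no earlier lower bound on the number of calls needed for the $F$-measure.

## 3. Theoretical Framework and Analysis

We first treat a general pseudo-linear measure. We then specialize to binary $F_\beta$, prove optimality in that case, and extend the guarantee to multilabel and multiclass problems.

### 3.1 Gains and Cost-Sensitive Calls

Let $F\ge0$ be bounded on $\mathcal H$, and write its level set at $t$ as $\langle\mathbf a(t),\mathbf e\rangle+b(t)=0$. Define the *gain* of $h$ at level $t$, and the best gain, by

$$\varphi_h(t)=-\langle\mathbf a(t),\mathbf E(h)\rangle-b(t),\qquad \gamma(t)=\sup_{h\in\mathcal H}\varphi_h(t).$$

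Maximizing the gain is cost-sensitive classification with costs $\mathbf a(t)$. A classifier $h\in\mathcal H$ is *$\varepsilon$-accurate at level $t$* if $\varphi_h(t)\ge\gamma(t)-\varepsilon$.

**Assumption A.** For all $h\in\mathcal H$ and $t\in[0,\frac43F^\star]$, we have $\varphi_h(t)=D_h(t)\,(F(h)-t)$, where $D_h$ is nonincreasing and $0<D_{\min}\le D_h(t)\le D_{\max}$.

For a linear-fractional measure, $D_h$ is the denominator and does not depend on $t$. The quantity $1/D_{\min}$ plays the role of $\Phi$ in (1).

The assumption also covers regular pseudo-linear measures that are not linear-fractional. Suppose that $D_h(t)\in[d,d']$ and that $\ln D_h$ is $K$-Lipschitz on $[0,T]\supseteq[0,\frac43F^\star]$. Multiplying $\mathbf a(t)$ and $b(t)$ by $e^{-Kt}$ preserves $\varepsilon$-accuracy. It gives Assumption A with $D_{\min}=de^{-KT}$ and $D_{\max}=d'$.

### 3.2 Reduction to Cost-Sensitive Classification

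The algorithm stores the best value $\ell$ found so far, the last level $p$ that the solver exceeded, and the last level $q$ that it failed to exceed. It then asks for slightly more than $\ell$.

> **Algorithm 1: Optimization of a pseudo-linear measure**
>
> *Input:* $k$, $\lambda$, and a classifier $h_0$ that is $\varepsilon$-accurate at level $0$.
>
> 1. Set $\theta=\omega\lambda/(k+1)$, $\hat h=h_0$, $\ell=F(h_0)$, $p=0$, $q=\infty$.
> 2. Repeat $k$ times:
>    - Set $S=\min(\ell-p,\;q-\ell)$. If $S\le0$, go to step 3.
>    - Call the solver at level $t=\ell+\theta S$, and let $h$ be its answer.
>    - If $F(h)>t$, set $p=t$. Otherwise set $q=t$.
>    - If $F(h)>\ell$, set $\hat h=h$ and $\ell=F(h)$.
> 3. Return $\hat h$.

**Proposition 1.** *Let Assumption A hold, let $\lambda>0$ satisfy $\lambda\ge\ln(D_{\max}/D_{\min})$, and let $k+1\ge\lambda$. If all answers are $\varepsilon$-accurate, then*

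$$F^\star-F(\hat h)\le\frac{1}{D_{\min}}\Big(\frac43\,\gamma(0)\,\rho_k+5\varepsilon\Big).$$

The algorithm does not need to know $\varepsilon$, and the errors of successive calls do not accumulate. In general, $h_0$ costs one more call. For binary $F_\beta$ it is free if $\mathcal H$ contains the classifier that always predicts the positive class, since that classifier is optimal at level $0$.

### 3.3 Guarantee for $F_\beta$

The costs used in (1) are $1+\beta^2-\tau$ for a false negative and $\tau$ for a false positive. Assume that for every $\tau\in[0,1+\beta^2)$ the solver minimizes this cost over $\mathcal H$ to within $\varepsilon_1$. We run Algorithm 1 on the measure $G$ of (3), answering level $t$ with $\tau=(1+\beta^2)t/(1+t)$.

**Proposition 2.** *Let $\Phi=1/(\beta^2P)$, $\lambda=\ln(1+\Phi Q)$ and $k+1\ge\lambda$. For every $\mu$ and $\mathcal H$,*

$$F_\beta^\star-F_\beta(\hat h)\le\tfrac43(1+\beta^{-2})\,\rho_k+7\,\Phi\varepsilon_1 .$$

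*If $\varepsilon_1$ is known, $m$ further calls reduce this bound to*

$$\Phi\varepsilon_1+2^{-m}\Big(\tfrac43(1+\beta^{-2})\,\rho_k+6\,\Phi\varepsilon_1\Big).$$

The second bound has the same limit $\Phi\varepsilon_1$ as (1). The term $\rho_k$ depends on the class imbalance only through the logarithm $\lambda$. For example, take $F_1$, $P=0.1$ and an exact solver. Nine calls after $h_0$ guarantee regret below $10^{-7}$, while the bisection bound requires 24.

### 3.4 Optimality of the Reduction

Fix $P$ and $\beta$. An *instance* consists of a binary problem with positive proportion $P$, a set $\mathcal H$ containing the always-positive classifier, and an exact solver.

A *procedure* knows $P$, $\beta$, $\mathcal X$ and $\mathcal H$. It adaptively submits $k$ nonzero pairs of nonnegative costs. For each pair it receives an optimal classifier together with its error profile, and it has no other access to $\mu$. It may output any classifier in $\mathcal H$, including one that the solver never returned.

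Let $R_k^{\rm det}$ be the smallest worst-case $F_\beta$-regret of a deterministic procedure. Let $R_k^{\rm rand}$ be the smallest worst-case expected regret of a randomized one.

**Proposition 3.** *Let $\lambda=\ln(1+\Phi Q)$. For every $k\ge0$ and $0<w\le\lambda$,*

$$R_k^{\rm det}\ge r_k(w):=\frac{\beta^2e^{-3w}}{2(1+\beta^2)}\cdot\frac{\omega^k\,w^{k+1}}{(k+1)!},\qquad R_k^{\rm rand}\ge2^{-k}\,r_k(w).$$

In the hard instances, $\mathcal H$ contains all measurable classifiers on an interval. The bound therefore holds even when the solver is Bayes-optimal. Together with Proposition 2, it gives the complexity of the reduction.

**Corollary 4.**

*(i) For fixed $P$ and $\beta$, $(k+1)\,(R_k^{\rm det})^{1/(k+1)}\to e\omega\lambda$. For all large $k$, the worst-case regret of Algorithm 1 with $k+1$ calls is smaller than $R_k^{\rm det}$.*

*(ii) Let $K(\varepsilon)$ be the least $k$ with $R_k^{\rm det}\le\varepsilon$, or the least $k$ with $R_k^{\rm rand}\le\varepsilon$. For all $P$, and all $\varepsilon$ below a threshold that depends only on $\beta$,*

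$$1+K(\varepsilon)=\Theta\left(1+\frac{\ln(1/\varepsilon)}{\ln\big(2+\ln(1/\varepsilon)/\lambda\big)}\right)$$

*with absolute constants.*

At high accuracy, Algorithm 1 is thus within one call of the best deterministic procedure. Part (ii) also shows that bisection has the optimal order only when $\ln(1/\varepsilon)=O(\lambda)$.

### 3.5 Beyond Binary $F$-measure

The micro-averaged measures of Puthiya Parambath et al. (2015) have the form (3) after the following substitutions. In the multiclass case, label 1 is the default class.

| Setting | $P$ | $Q$ | $\mathrm{FN}$ | $\mathrm{FP}$ |
|---|---|---|---|---|
| Multilabel | $\sum_jP_j$ | $L-P$ | $\sum_j\mathrm{FN}_j$ | $\sum_j\mathrm{FP}_j$ |
| Multiclass | $1-P_1$ | $P_1$ | $\sum_{j\ge2}\mathrm{FN}_j$ | $\mathrm{FN}_1$ |

**Corollary 5.** *If $P,Q>0$, Proposition 2 holds for multilabel and multiclass micro-$F_\beta$. For the Jaccard index in any of the three settings, let $\lambda=\ln(1+Q/P)\le k+1$. With $\varepsilon$-accurate answers for the cost $\mathrm{FN}+t\,\mathrm{FP}$, Algorithm 1 has regret at most $\frac43\rho_k+5\varepsilon/P$.*

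## 4. Relationship to Fractional Programming

With an exact solver, the Newton–Dinkelbach method starts at $t_0=0$, obtains $h_i$ at level $t_i$, and sets $t_{i+1}=G(h_i)$. This is the update of Algorithm 1 with $\theta=0$. By (3), applying the method to $F_\beta$ instead of $G$ gives the same cost ratios.

Write $D_i=\beta^2P+\mathrm{FP}(h_i)$. Radzik's inequality (see also Dadush et al., 2023) states that, as long as $\gamma(t_i)>0$,

$$\frac{\gamma(t_{i+1})}{\gamma(t_i)}+\frac{D_{i+1}}{D_i}\le1 .$$

Use $1-x\le\ln(1/x)$ and the inequality of arithmetic and geometric means. This gives

$$G^\star-G(h_k)\le\frac{\gamma(t_{k+1})}{\beta^2P}\le\beta^{-2}\Big(\frac{\lambda}{k+1}\Big)^{k+1}.$$

The next result shows that no better analysis of this method can close the gap with Algorithm 1.

**Proposition 6.** *For every $k$ there is an instance on which the Newton–Dinkelbach method, started from the always-positive classifier, has $F_\beta$-regret at least $\frac{\beta^2e^{-3\lambda}}{2(1+\beta^2)}\big(\frac{\lambda}{k+1}\big)^{k+1}$ after $k$ calls.*

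For fixed $P$ and $\beta$, the worst-case regret of Algorithm 1 is therefore $O(0.757^k)$ times that of the Newton–Dinkelbach method.

## 5. Conclusion

A small step beyond the current best value gives a reduction to cost-sensitive classification that tolerates solver errors. At high accuracy, it is within one call of the best deterministic procedure.

The lower bounds concern procedures that learn about the data only through the solver. They do not cover methods that also inspect the data directly, for example to threshold scores. For randomized procedures we have found the order of the number of calls. The best base of the expected regret lies between $e\omega/2$ and $e\omega$, and its value remains open.

## Appendix A. Proofs of Propositions and Corollaries

### Proposition 1 (general guarantee)

*Proof.* Put $n=(k+1)/\lambda\ge1$, so that $\theta=\omega/n<1/3$. All levels used lie in $[0,(1+\theta)F^\star]$, where Assumption A applies.

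**Step 1: a scalar inequality.** Define

$$\psi(\eta)=\begin{cases}1+\eta,&0\le\eta\le2,\\[2pt] \dfrac{2\eta(1+\eta)}{3\eta-2},&\eta>2.\end{cases}$$

Then $1\le\psi(\eta)\le1+\eta$. We claim that

$$|\eta-\theta|\le\theta\,\psi(\eta)^{n+1}\qquad\text{for all }\eta\ge0. \tag{4}$$

This is clear for $\eta\le\theta$.

Next, $(\eta-\theta)/(1+\eta)^{n+1}$ is largest at $\eta=\theta+(1+\theta)/n$, where it equals $\frac1n(1+\theta)^{-n}(1+1/n)^{-n-1}$. Since $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$,

$$n\ln\Big(1+\frac\omega n\Big)+(n+1)\ln\Big(1+\frac1n\Big)\ge\omega-\frac{\omega^2}{2n+\omega}+1+\frac1{2n+1}\ge1+\omega .$$

The maximum is thus at most $e^{-1-\omega}/n=\theta$. This proves (4) for $\eta\le2$.

For $\eta>2$ we have $\psi\ge0.63\eta+1.44$. Indeed, this is equivalent to $0.11\eta^2-1.06\eta+2.88\ge0$, and the discriminant is negative. Using $e^y\ge ey$ and then the tangent to $x\ln x$ at $3$,

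$$\theta\psi^{n+1}\ge e\omega\,\psi\ln\psi\ge e\omega\big((1+\ln3)\psi-3\big)\ge1.588\,\psi-2.271\ge\eta .$$

**Step 2: the potential.** Let $\nu=\varepsilon/D_{\min}$ and $\hat\ell=F(\hat h)$. It suffices to bound $F(h^*)-\hat\ell$ for an arbitrary $h^*\in\mathcal H$ with $F(h^*)>\hat\ell+5\nu$. Fix such an $h^*$, and put

$$f=F(h^*)-3\nu>\hat\ell+2\nu,\qquad g(t)=\gamma(t)-3\varepsilon .$$

From $\gamma\ge\varphi_{h^*}$ we get

$$g(t)\ge D_{h^*}(t)\,(f-t),\qquad\text{and hence}\quad g(t)>2\varepsilon\ \text{ for }t\le\hat\ell. \tag{5}$$

An answer $h$ at level $t$ satisfies

$$g(t)\le\varphi_h(t)-2\varepsilon. \tag{6}$$

If $F(h)\le t$, then $g(t)\le0$ by (6), so $t\ge f$ by (5). It follows that $F(h_0)>0$ and that $p<\ell<f\le q$ throughout the run. In particular, the algorithm does not stop early.

At each stage, define $A=\ell-p$, $B=q-\ell$, $S=\min(A,B)$, and

$$U=\frac{g(p)}{A},\qquad V=\begin{cases}-g(q)/B,&q<\infty,\\ D_{\min},&q=\infty,\end{cases}\qquad Z=S\,(U/V)^{n+1}.$$

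We have $U>0$ by (5).

**Step 3: one iteration.** Primes denote values after the iteration. Let $s=\ell'-\ell$, so that $0\le s<B$, and set $s/\infty=0$. We show that

$$U'\le U/\psi(s/A),\qquad V'\ge V\,(1+s/B). \tag{7}$$

By induction, the second inequality also gives $V\ge D_{\min}>0$ at every stage.

*Case $F(h)>t$.* Here $q'=q$. So $V'=VB/(B-s)$ if $q<\infty$, and $V'=V$ otherwise. This gives the bound on $V'$.

We also have $p'=t$ and $\ell'=F(h)$. Put $\alpha=(\ell'-t)/(\ell'-p)$, so that $0<\alpha\le s/(A+s)$. Since $D_h$ is nonincreasing,

$$\varphi_h(t)\le\alpha\,\varphi_h(p)\le\alpha\,(g(p)+3\varepsilon).$$

With (6), this yields

$$U'=\frac{g(t)}{\alpha(A+s)}\le\frac{g(p)+(3-2/\alpha)\varepsilon}{A+s}\le\frac{g(p)+(1-2A/s)\,\varepsilon}{A+s}.$$

If $s\le2A$, drop the term in $\varepsilon$. If $s>2A$, use $\varepsilon\le g(p)/2$ from (5). In both cases $U'\le U/\psi(s/A)$.

*Case $F(h)\le t$.* Here $p'=p$, so $U'=U/(1+s/A)\le U/\psi(s/A)$.

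We also have $q'=t>\ell'\ge F(h)$. If $q=\infty$, then (6) gives $V'\ge D_h(t)\ge D_{\min}=V$. Otherwise put

$$\alpha=\frac{t-\ell'}{q-\ell'}\le\frac{t-\ell}{q-\ell}\le\theta .$$

Since $F(h)\le\ell'$, we have $t-F(h)\ge\alpha(q-F(h))$. Also $D_h(t)\ge D_h(q)$. By (6) and $3\alpha\le2$,

$$-g(t)\ge-\alpha\,\varphi_h(q)+2\varepsilon\ge-\alpha\,\gamma(q)+3\alpha\varepsilon=-\alpha\,g(q).$$

Hence $V'\ge VB/(B-s)\ge V(1+s/B)$. This completes the proof of (7).

Now let $\eta=s/S$. Since $S$ equals $A$ or $B$, (7) gives $U'/V'\le(U/V)/\psi(\eta)$. Since $t$ equals $p'$ or $q'$, we have $S'\le|\ell'-t|=S\,|\eta-\theta|$. By (4),

$$Z'\le\theta Z .$$

**Step 4: the first and last stages.** Initially $S=A=F(h_0)$. Thus $SU=g(0)\le\gamma(0)$, and $U\le D_{\max}$ by (6). Therefore

$$Z_0\le\frac{\gamma(0)}{D_{\min}}\,e^{\lambda n}=\frac{\gamma(0)}{D_{\min}}\,e^{k+1}.$$

At the last stage, let $s=f-\hat\ell>0$. By (5), $U\ge D_{h^*}(p)(1+s/A)$. If $q<\infty$, then (5) also gives

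$$V\le D_{h^*}(q)\,(1-s/B)\le D_{h^*}(p)/(1+s/B).$$

If $q=\infty$, then $V=D_{\min}\le D_{h^*}(p)$. In both cases $U/V\ge1+s/S$.

The maximum of $\eta/(1+\eta)^{n+1}$ over $\eta\ge0$ is $\frac1n(1+1/n)^{-n-1}\le1/(en)$. Hence

$$s\le\frac{Z_k}{en}\le\frac{\theta^kZ_0}{en}\le\frac{\gamma(0)}{D_{\min}}\cdot\frac{(e\theta)^{k+1}}{e\omega}\le\frac43\cdot\frac{\gamma(0)}{D_{\min}}\,\rho_k .$$

Since $F(h^*)-\hat\ell=s+3\nu$, the result follows. $\square$

### Proposition 2 and Corollary 5 ($F$-measures and Jaccard index)

*Proof.* We use only (3) and the bounds $0\le\mathrm{FN}\le P$ and $0\le\mathrm{FP}\le Q$. These hold in all three settings.

For the measure $G$, take

$$\varphi_h(t)=P-\mathrm{FN}-t(\beta^2P+\mathrm{FP})=(\beta^2P+\mathrm{FP})\,(G(h)-t).$$

Assumption A holds with $D_{\min}=\beta^2P$ and $D_{\max}=\beta^2P+Q$, and $\gamma(0)\le P$. For $\beta=1$, Proposition 1 gives the statement on the Jaccard index.

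For $\tau=(1+\beta^2)t/(1+t)$, the costs $(1+\beta^2-\tau,\tau)$ equal $\frac{1+\beta^2}{1+t}(1,t)$. Since $t\le\frac43G^\star$, all answers are $\varepsilon$-accurate with $\varepsilon=\frac43(1+G^\star)\varepsilon_1/(1+\beta^2)$. By (3),

$$F_\beta^\star-F_\beta(h)=\frac{(1+\beta^2)\,(G^\star-G(h))}{(1+G^\star)(1+G(h))}. \tag{8}$$

Proposition 1 now bounds the regret by $\frac43(1+\beta^{-2})\rho_k+\frac{20}{3}\Phi\varepsilon_1$.

For the second bound we use the standard bisection. Up to an additive constant, the cost at parameter $\tau$ is $-(\beta^2P+\mathrm{TP}+\mathrm{FP})(F_\beta-\tau)$. So if the answer has $F_\beta\le\tau$, then $F_\beta^\star-\Phi\varepsilon_1\le\tau$.

Maintain an interval $[x,y]$ such that some known classifier has $F_\beta\ge x$, and $F^\star_\beta-\Phi\varepsilon_1\le y$. A call at the midpoint lets us replace one endpoint by the midpoint. The first bound supplies a starting interval in $[0,1]$ of length at most $\frac43(1+\beta^{-2})\rho_k+6\Phi\varepsilon_1$. After $m$ calls, return the best known classifier. $\square$

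### Proposition 3 (lower bounds)

*Proof.* We construct a binary tree of partially specified distributions. Whatever level is submitted, one child of the current node answers it without revealing anything further.

**Step 1: distributions.** Let $d_0=\beta^2P$, $d_1=d_0+Q=e^\lambda d_0$ and $\mathcal X=[d_0,d_1]$. Let $\mathcal H$ contain all measurable classifiers. The negative examples always have Lebesgue measure on $\mathcal X$, of total mass $Q$. A distribution is then specified by its measure of positive examples, of total mass $P$.

Up to scaling, a pair of costs is $(1,t)$, where $t=\infty$ stands for $(0,1)$. For finite $t$, a classifier is optimal if it accepts the positive atoms and all points of positive-example density above $t$, and rejects all other points of density below $t$.

**Step 2: states.** A *state* consists of numbers $0\le p<\ell<q<\infty$ and $d_0\le V\le U\le d_1$, and a concave, nondecreasing, piecewise linear function $N:\mathcal X\to[0,P]$ such that:

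- $N(d_1)=P$, and $N(x)=\ell x$ on $[V,U]$;
- the slopes of $N$ are at least $q$ to the left of $V$, and at most $p$ to the right of $U$.

In particular, $N(x)\le\ell x$ on $\mathcal X$. We regard $N$ as the distribution function of the positive examples, with an atom at $d_0$. Its density is nonincreasing, so under this distribution every classifier satisfies

$$\mathrm{TP}\le N(d_0+\mathrm{FP}),\qquad\text{and hence}\quad G\le\ell. \tag{9}$$

The *scale* of a state is $S=(\ell-p)(q-\ell)/(q-p)$, and its *budget* is $\ln(U/V)$. On $(p,q)$ we use the coordinate $\xi(t)=\ln\frac{t-p}{q-t}$, whose differences give the classical Hilbert metric. Two operations turn a state into another state.

*Narrowing at $\bar t\in(p,q)\setminus\{\ell\}$* replaces $p$ by $\bar t$ if $\bar t<\ell$, and $q$ by $\bar t$ otherwise. Direct computation gives

$$S'=S\,\big(1-e^{-|\xi(\bar t)-\xi(\ell)|}\big). \tag{10}$$

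*Raising by $\eta\in(0,\ln(U/V)]$* keeps $p$ and $q$, and sets

$$\xi(\ell')=\xi(\ell)+\eta,\qquad U'=U\,\frac{\ell-p}{\ell'-p},\qquad V'=V\,\frac{q-\ell}{q-\ell'} .$$

The budget decreases by exactly $\eta$. The new function agrees with $N$ outside $(V,U)$. It has slopes $q$, $\ell'$, $p$ on $[V,V']$, $[V',U']$, $[U',U]$, respectively. This is a state because $\ell V+q(V'-V)=\ell'V'$ and $\ell U-p(U-U')=\ell'U'$.

Write $s=\ell'-\ell$, $A=\ell-p$ and $B=q-\ell$. Then

$$e^{-\eta}=\frac{1-s/B}{1+s/A}\ge1-\frac sA-\frac sB=1-\frac sS,\qquad \frac{S'}{S}=\Big(1+\frac sA\Big)\Big(1-\frac sB\Big).$$

Raising therefore satisfies

$$\ell'-\ell\ge S\,(1-e^{-\eta}),\qquad S'\ge e^{-\eta}S. \tag{11}$$

**Step 3: answers fixed by a state.** Call a distribution *compatible* with a state if its positive measure agrees with $dN$ outside $(V,U]$ and has a density with values in $[p,q]$ on $(V,U]$. A distribution compatible with a narrowed or raised state is also compatible with the original one.

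For $t\notin(p,q)$, the *canonical answer* of the state accepts $[d_0,x_t]$, where:

- for $t\le p$, $x_t\ge U$ is the largest maximizer of $N(x)-tx$;
- for $q\le t<\infty$, $x_t\le V$ is the smallest maximizer;
- $x_\infty=d_0$.

By Step 1, this answer is optimal for every compatible distribution. It accepts all or none of $(V,U]$, so its error profile is the same for all of them.

**Step 4: the tree.** Each node carries a state, an integer $j\ge1$, and a positive number $w$ not exceeding the budget. Its *value* is

$$\Psi=S\,\frac{\omega^{j-1}w^je^{-2w}}{j!}.$$

At the root, $j=k+1$, $w$ is as in the statement, and

$$p=0,\quad\ell=\beta^{-2}e^{-w},\quad q=2\ell,\quad V=d_0,\quad U=e^wd_0,\quad N(x)=\min(\ell x,P).$$

The root has scale $\ell/2$, so its value $\Psi_0$ satisfies $\beta^4\Psi_0/(1+\beta^2)=r_k(w)$.

A node with $j\ge2$ has two children with index $j-1$. To define them, first replace $w$ by $\min(w,j/2)$. This does not decrease $\Psi$, since $w^je^{-2w}$ decreases for $w\ge j/2$. Put $u=w/j\le1/2$, and choose $\bar t\in(\ell,q)$ with

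$$1-e^{-(\xi(\bar t)-\xi(\ell))}=\omega u .$$

The first child is obtained by narrowing at $\bar t$ and keeping $w$. Its interval is $(p,\bar t)$. By (10), its scale is $\omega uS$, so its value is $\Psi$.

For the second child, put $\delta=u(1-\omega/j)$ and $\eta=\omega u+\delta$. Then

$$\eta\le\tfrac23,\qquad\eta\le\tfrac43\delta,\qquad w-\eta=w(1-\omega/j)(1-1/j)>0 .$$

Consequently,

$$1-e^{-\eta}-\omega u\ge\delta-\eta^2/2\ge\delta(1-2\eta/3)\ge\delta e^{-\eta}>0 . \tag{12}$$

Raise by $\eta$. By (12), the new $\ell$ exceeds $\bar t$. Then narrow at $\bar t$, and replace $w$ by $w-\eta$. The interval of this child is $(\bar t,q)$. By (10)–(12), its scale is at least

$$e^{-\eta}S\Big(1-\frac{e^{-\eta}}{1-\omega u}\Big)\ge S\,\delta\,e^{-2\eta}.$$

Its value divided by $\Psi$ is therefore at least $\omega^{-1}(1-\omega/j)^j(1-1/j)^{j-1}$. Since $\ln\omega=-1-\omega$, the logarithm of this quantity equals

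$$\sum_{i\ge1}\frac{1-i\,\omega^{i+1}}{i(i+1)\,j^i}\ge0 .$$

We obtain a tree of depth $k$ in which siblings have disjoint open intervals and every leaf has value at least $\Psi_0$.

**Step 5: instances.** At a leaf, raise by $w$ to obtain a level $\ell^*$ and a function $N^*$. By (11),

$$\ell^*-\ell\ge S(1-e^{-w})\ge Swe^{-2w}\ge\Psi_0 .$$

Now shift the density of $N^*$ cyclically within the leaf's interval $(V,U]$, by a uniformly random amount. Every shifted distribution is compatible with the leaf, and hence with its ancestors. Each has $G^\star\ge\ell^*$, because shifts preserve Lebesgue measure.

The average of the shifted positive measures is the leaf's $dN$. For a fixed classifier $h$, the value of $\mathrm{FP}$ does not depend on the shift. So (9) shows that the average of $G(h)$ over shifts is at most $\ell$. By (8) and $G\le G^\star\le\beta^{-2}$, the average regret of $h$ is at least

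$$\frac{\beta^4}{1+\beta^2}\,\Psi_0=r_k(w), \tag{13}$$

where $w$ again denotes the number in the statement.

An instance is given by a leaf and a shift. At level $t$, its solver finds the first node on the path from the root to the leaf whose interval $(p,q)$ omits $t$, and returns that node's canonical answer. If there is no such node, it returns any optimal classifier.

**Step 6: procedures.** Fix a deterministic procedure. Suppose that we have a node of depth $i<k$ such that the first $i$ levels and answers are the same for all instances below it. The next level is then the same for all these instances. The interval of at least one child omits this level, so all instances below that child give the same answer.

By induction, there is a leaf at which the output does not depend on the shift. Now (13) gives $R^{\rm det}_k\ge r_k(w)$.

For a randomized procedure we average over instances, as in Yao (1977). Choose one of the $2^k$ leaves and the shift uniformly. For each fixed outcome of the procedure's randomness, some leaf has average regret at least $r_k(w)$. Regrets are nonnegative, so the expected regret is at least $2^{-k}r_k(w)$. $\square$

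### Corollary 4 (number of calls)

*Proof.* (i) Take $w=\lambda$ in Proposition 3 and use $x!\le e\sqrt x\,(x/e)^x$. With Proposition 2, this gives, for $k+1\ge\lambda$,

$$c_{P,\beta}\,\frac{\rho_k}{\sqrt{k+1}}\le R_k^{\rm det}\le\tfrac43(1+\beta^{-2})\,\rho_k,$$

where $c_{P,\beta}>0$. The limit follows. The second claim follows from $\rho_{k+1}\le e\omega\lambda\,\rho_k/(k+2)$.

(ii) Let $x=k+1$ and $J(x)=x\ln(2+x/\lambda)$. For an upper bound, use Proposition 2 if $x\ge\lambda$. Otherwise use bisection on $[0,1]$, which has regret at most $2^{-k}$.

For a lower bound, take $w=\min(\lambda,x)$ in Proposition 3 and use $x!\le x^x$. This gives

$$R_k^{\rm rand}\ge c_\beta\,\Big(\frac{\omega}{2e^3}\,\min(1,\lambda/x)\Big)^x .$$

Hence, for absolute constants $c,C>0$ and constants $c_\beta,C_\beta>0$ that depend only on $\beta$,

$$c_\beta\,e^{-CJ(x)}\le R_k^{\rm rand}\le R_k^{\rm det}\le C_\beta\,e^{-cJ(x)} .$$

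Let $\Lambda=\ln(1/\varepsilon)$ be large in terms of $\beta$. Regret $\varepsilon$ is attainable if $J(x)\ge2\Lambda/c$, and only if $J(x)\ge\Lambda/(2C)$.

The inverse of $y\mapsto y\ln(2+y)$ is within absolute constant factors of $z\mapsto z/\ln(2+z)$ on $(0,\infty)$. Applying this with $y=x/\lambda$, and rounding $x$ to a positive integer, proves the claim. $\square$

### Proposition 6 (Newton–Dinkelbach method)

*Proof.* Start from the root state in the proof of Proposition 3, with $w=\lambda$. Its level $\ell=P/d_1$ is the value of $G$ for the always-positive classifier. Put $\eta=\lambda/(k+1)$.

When the method submits $t=\ell$, raise by $\eta$ and then narrow at $t$. The canonical answer of the new state accepts $[d_0,U']$, because all slopes to the right of $U'$ are below $t$. This answer has $G=\ell'$, so the method next submits $\ell'$.

By (10) and (11), each such step multiplies the scale by at least $e^{-\eta}(1-e^{-\eta})\ge\eta e^{-2\eta}$. After $k$ steps, the remaining budget is $\eta$. Raise once more by $\eta$, and take the distribution of the resulting state. It is compatible with all earlier states, so all the answers were optimal. By (11),

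$$G^\star-G(h_k)\ge\frac{e^{-\lambda}}{2\beta^2}\,\big(\eta e^{-2\eta}\big)^{k+1}=\frac{e^{-3\lambda}}{2\beta^2}\Big(\frac\lambda{k+1}\Big)^{k+1}.$$

By (8), the $F_\beta$-regret is at least $\beta^4/(1+\beta^2)$ times this quantity. $\square$
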